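# A truthful max-min reduction that is Pareto efficient under complementary slackness, with applications to multi-commodity routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Tang studied allocation without money when agents privately hold the resources to be shared and can only under-report them. They turned any exact max-min algorithm into a strategy-proof mechanism by discarding all utility above the max-min level, and asked whether better welfare is possible.

We give a reduction for $n$ agents that makes $O(n^2)$ calls to an exact algorithm for max-min over a subset of the agents, subject to lower bounds on utilities. In every resource monotone environment with free disposal and greatest types, it is individually rational, max-min optimal and weakly group strategy-proof. Under a complementary slackness condition, the same mechanism is also Pareto efficient. If the environment is moreover convex, it is leximin optimal. For convex environments, the condition is necessary if these guarantees are to survive restrictions such as added public constraints.

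For types in real intervals, we determine exactly which agents can receive more than in the earlier mechanism from a finite-query, strategy-proof max-min reduction. Finally, in the routing model of Liu, Liu and Tang, we show that the leximin individually rational flow is weakly group strategy-proof.

## 1 Introduction

Algorithmic mechanism design [15] asks when an optimization algorithm can be made truthful without losing its guarantee. Liu, Liu and Tang [11] considered this question for agents who pool resources without money. An agent's type is what she owns, and she may hide part of it.

They gave two reductions. The main one attains the max-min value, but then lowers every agent to that value, or to her outside option if that is higher. The other optimizes the agents serially. Under further assumptions it is strategy-proof and Pareto efficient, but it gives up the max-min objective. Their first open problem asks for a strategy-proof max-min mechanism with better welfare. We study a strong form of it:

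*Can a strategy-proof mechanism attain the max-min value and also distribute everything that is left over?*

The difficulty is that an agent may withhold a resource that her competitor needs, and then collect what the competitor can no longer use. Our mechanism raises utilities in steps. At each step it tests whose resources are holding the step back, and it stops raising those agents.

### Main results

Throughout, environments are resource monotone and allow free disposal, and max-min optimality is subject to individual rationality (IR).

1. **One reduction for both objectives.** Suppose each agent has a greatest possible type. Our reduction makes at most $4n^2$ calls to an exact algorithm for max-min over a subset of agents with lower bounds.
   - It is always IR, max-min optimal and weakly group strategy-proof (Theorem 1). Types may be multi-dimensional, and no convexity is needed.
   - It is Pareto efficient under *complementary slackness*: an agent whose utility can still be raised at an optimum cannot improve that optimum by bringing more. If the environment is also convex, it is leximin optimal (Theorem 2).

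2. **Limits.**
   - A convex environment with greatest types satisfies complementary slackness exactly when all its restrictions admit a strategy-proof, IR, max-min optimal and efficient mechanism (Theorem 3). Restrictions shrink type sets, raise outside options, add public packing constraints and shift utilities.
   - For types in real intervals, a finite-query reduction that is always strategy-proof and max-min optimal can give nothing extra to an agent who could raise the max-min value by bringing more (Theorem 4). Corollary 1 gives a converse.

3. **Application.** For network route allocation, one polynomial-time, IR, weakly group strategy-proof mechanism minimizes the largest delay, then the second largest, and so on (Theorem 5). It attains both objectives that [11] attains separately.

Our result differs from the max-min theorems of [11] in three further respects, and we show that each difference is needed. The algorithm must solve more than the plain max-min problem (Section 2). Greatest types must exist (Theorem 4(a)). Finally, our group guarantee is weaker than theirs, under which nobody gains from anybody's under-reporting. That property is incompatible with an efficient max-min outcome even in routing (Section 6.3).

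### Related work

The closest work is [11], and we know of no later improvement of its reductions. Its max-min mechanism rests on the monotonicity of the egalitarian solution, familiar from Kalai [9]. Manipulation by hiding or destroying endowments was studied by Postlewaite [16].

Leximin rules are known to be group strategy-proof in several models where agents report preferences or compatibilities [3, 10, 14]. Withholding has been studied for proportional resource exchange [4], for dividing the value of a maximum flow [8], and for approximate welfare maximization [2, 6]. Those results concern specific feasibility structures.

We use several known ideas. Raising utilities together until some are blocked is progressive filling [1], and its relation to leximin optimality on convex sets is standard [17]. Our test recalls the pivotal agents of Clarke [5], although we use no payments. The incentive proof examines the first coalition member to become inactive, as in the analysis of acyclic mechanisms [12] and deferred-acceptance auctions [13]. The new ingredient is a rule for deactivating agents that makes this argument work when reports change the feasible set.

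## 2 The resource allocation problem

We use the model of [11] and suppress the public information. The agents are $N=\{1,\dots,n\}$. Agent $i$ has a type in a partially ordered set $S_i$, and profiles are ordered coordinatewise. A profile $s$ determines a set $FEA(s)$ of feasible outcomes. An outcome $o$ gives a utility vector $u(o)\in\mathbb R^n$, which does not depend on the types.

The vector $r$ of outside options is public. If there are no outside options, let $r$ be the utility vector of the empty outcome. The IR utility vectors form the set
$$U(s)=\{u(o): o\in FEA(s),\ u(o)\ge r\}.$$

**Definition 1.** An *environment* consists of these data, with every $U(s)$ nonempty and compact, subject to two conditions.

- *Resource monotonicity:* $s'\le s$ implies $FEA(s')\subseteq FEA(s)$.
- *Free disposal:* given $o\in FEA(s)$ and $r\le x\le u(o)$, one can find an outcome in $FEA(s)$ with utility vector $x$.

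The environment is *convex* if every $U(s)$ is convex.

Free disposal plays the role of the "continuity" assumption of [11]. As there, our mechanism applies it only to a max-min optimal outcome.

Except in Section 5, we assume that each $S_i$ has a greatest element, such as a public upper bound on capacity. For $R\subseteq N$, let $s^R$ be $s$ with the type of each agent in $R$ replaced by her greatest type. We write $s^i$ for $s^{\{i\}}$.

We describe an IR mechanism by its utility vectors $M(s)\in U(s)$. As in [11], agents cannot over-report.

**Definition 2.** A mechanism is *strategy-proof* (SP) if $M_i(s_i',s_{-i})\le M_i(s)$ whenever $s_i'\le s_i$. It is *weakly group strategy-proof* if, whenever $s'\le s$ and $s'\ne s$, some agent $i$ with $s_i'\ne s_i$ has $M_i(s')\le M_i(s)$. It satisfies *solidarity* if $s'\le s$ implies $M(s')\le M(s)$.

Each property implies the one before it. Solidarity is what [11] calls group strategy-proofness.

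A vector of $U(s)$ is *max-min optimal* if it maximizes the least coordinate over $U(s)$. It is *leximin optimal* if its coordinates, sorted increasingly, are lexicographically largest. It is *Pareto efficient* if no other vector of $U(s)$ dominates it. An outcome that dominates an IR outcome is itself IR, so this is efficiency among all feasible outcomes.

**Definition 3.** For $\emptyset\ne A\subseteq N$ and $a\in U(s)$, let
$$\operatorname{val}(s;A,a)=\max\Big\{\min_{j\in A}x_j : x\in U(s),\ x\ge a\Big\}.$$
A *constrained max-min algorithm* returns an outcome attaining this value, given $(s,A,a)$.

Each such query is an instance of the objective $\min_j f_j(u_j)$, with strictly increasing $f_j$, from [11, Theorem 3]. Take $f_j(u)=\arctan u$, subtract $4$ when $u<a_j$, and add $4$ when $u\ge a_j$ and $j\notin A$.

Let $a[A,\lambda]$ be the vector obtained from $a$ by replacing $a_j$ with $\max\{a_j,\lambda\}$ for each $j\in A$. Put
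$$V(s)=\operatorname{val}(s;N,r),\qquad e(s)=r[N,V(s)].$$
The max-min mechanism of [11] returns $e(s)$. A vector $x\in U(s)$ is max-min optimal exactly when $x\ge e(s)$.

An algorithm for the plain query $(N,r)$ alone would not let us improve on $e(s)$. It might return $e(t)$ at every profile $t$, and these answers are consistent with $U(t)=\{x:r\le x\le e(t)\}$.

Let $\mathbf 1_i$ be the $i$-th unit vector. For $y\in U(s)$, agent $i$ is *slack* at $(s,y)$ if $y+\delta\mathbf 1_i\in U(s)$ for some $\delta>0$. Otherwise she is *tight*. The query $(s,\{i\},y)$ decides which holds. Definition 1 gives three facts.

- **(F1)** $\operatorname{val}(s;A,a)$ is nondecreasing in $s$.
- **(F2)** $a[A,\lambda]\in U(s)$ if and only if $\lambda\le\operatorname{val}(s;A,a)$.
- **(F3)** A slack agent stays slack when $s$ increases. A tight agent stays tight when $y$ increases within $U(s)$. The vector $y$ is Pareto efficient if and only if all agents are tight.

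## 3 Max-min subject to individual rationality

**Theorem 1.** *In every environment with greatest types, Mechanism 1 is IR, max-min optimal and weakly group strategy-proof. It makes at most $4n^2$ calls to a constrained max-min algorithm.*

The mechanism keeps a vector $a$ of promised utilities and a set $T$ of active agents. An agent stays active only if the agents who stay could not improve the current step even by jointly bringing their greatest types.

---

**Mechanism 1.** On reports $s$:

1. Set $a\gets r$ and $T\gets N$.
2. While $T\neq\emptyset$, perform the following round.
   - *Joint step.* Run Raise$(T)$.
   - *Single step, performed only if the joint step did not shrink $T$.* Let $k$ be the first agent of $T$ who is tight at $(s,a)$, or the first agent of $T$ if none is tight. Remove $k$ from $T$ and run Raise$(\{k\})$.
3. Output an outcome with utility vector $a$.

**Raise$(A)$:**

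1. Set $\lambda\gets\operatorname{val}(s;A,a)$ and $R\gets\emptyset$.
2. For each $j\in T$ in increasing order, add $j$ to $R$ if $\operatorname{val}(s^{R\cup\{j\}};A,a)=\lambda$.
3. Set $a\gets a[A,\lambda]$ and $T\gets R$.

---

The key property is that a coalition cannot affect the run by under-reporting while all its members stay active.

**Lemma 1.** *Let $s'\le s$, and let $C=\{i:s_i'\ne s_i\}$ be nonempty. Suppose the runs on $s'$ and $s$ have passed through the same states so far, ending in $(a,T)$. Let the next step produce $(a',T')$ on $s'$ and $(a^*,T^*)$ on $s$. Then:*

1. *$a^*\ge a'$;*
2. *if $C\subseteq T'$, then $(a^*,T^*)=(a',T')$.*

*Proof.* The histories agree, so both runs take the same kind of step. Let $A'$ and $\lambda'$ be the set and value used on $s'$.

In a joint step both runs use the set $A'=T$. In a single step, every agent who is slack at $(s',a)$ is slack at $(s,a)$. Both runs therefore select the same agent, unless the agent $k$ selected on $s'$ is tight at $(s',a)$ and slack at $(s,a)$. Call this the exceptional case.

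In the exceptional case $a'=a\le a^*$. Otherwise both runs use $A'$, and (F1) gives $a^*\ge a'$. This proves part 1.

Now let $C\subseteq T'$. Since $T'$ is nonempty, the last successful test on $s'$ shows that $\operatorname{val}((s')^{T'};A',a)=\lambda'$. Also $(s')^{T'}=s^{T'}$. By (F1),
$$\operatorname{val}(t;A',a)=\lambda'\qquad\text{whenever } s'\le t\le s^{T'}.\tag{1}$$
Taking $t=s$ excludes the exceptional case, in which $\lambda'=a_k<\operatorname{val}(s;\{k\},a)$. So both runs use $A'$ and obtain $\lambda'$.

We show by induction that the tests have the same results. Suppose both runs reach agent $j$ with the same set $R$. If $j$ is accepted on $s'$, then $R\cup\{j\}\subseteq T'$, so by (1) she is accepted on $s$. If she is rejected on $s'$, then
$$\operatorname{val}(s^{R\cup\{j\}};A',a)\ge \operatorname{val}((s')^{R\cup\{j\}};A',a)>\lambda',$$
so she is rejected on $s$. ∎

*Proof of Theorem 1.* Every round removes an agent from $T$. A round with $m$ active agents uses $m+1$ calls in the joint step, at most $m$ to select $k$, and at most $m$ in Raise$(\{k\})$. The total is at most $\sum_{m=1}^n(3m+1)\le4n^2$.

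The vector $a$ never decreases, and by (F2) it stays in $U(s)$. After the first step it equals $e(s)$. The final vector is therefore IR and max-min optimal. It is realized by applying free disposal to the outcome returned when the last $\lambda$ was computed.

Take $s'$, $s$ and $C$ as in Lemma 1. In the run on $s'$, consider the first step at which some $i\in C$ leaves $T$. By part 2 of the lemma and induction, the two runs agree before this step. By part 1, the step ends with $a_i^*\ge a_i'$. On $s'$, agent $i$ is never raised again. On $s$, her promise never falls. Hence
$$M_i(s')=a_i'\le a_i^*\le M_i(s).\qquad ∎$$

## 4 Pareto efficiency

We now identify when the mechanism wastes nothing.

**Definition 4.** An environment satisfies *complementary slackness* (CS) if the following holds for every query $(s,A,a)$, with value $\lambda$. Whenever agent $i$ is slack at $(s,a[A,\lambda])$, we have $\operatorname{val}(s^i;A,a)=\lambda$.

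The condition concerns one agent at a time, although the mechanism tests groups.

**Theorem 2.** *In every environment with greatest types that satisfies CS, Mechanism 1 is Pareto efficient. If the environment is also convex, it returns the unique leximin optimal vector of $U(s)$.*

For convex environments, CS has a simpler form.

**Lemma 2.** *Let the environment be convex.*

1. *If $\lambda=\operatorname{val}(s;A,a)$ and $y=a[A,\lambda]$, then some $k\in A$ with $y_k=\lambda$ is tight at $(s,y)$.*
2. *CS is equivalent to the following condition, for all $s$, $i$ and $y\in U(s)$:*

$$\text{if $i$ is slack at $(s,y)$, then every agent tight at $(s,y)$ is tight at $(s^i,y)$.}\tag{2}$$

*Proof.* The set $A_0=\{k\in A:y_k=\lambda\}$ is nonempty, since otherwise $y$ would beat the optimum. Suppose all its members are slack. Average feasible vectors $y+\delta_k\mathbf 1_k$, with $\delta_k>0$, over $k\in A_0$. The result lies in $U(s)$, is at least $a$, and exceeds $\lambda$ on all of $A$. This contradiction proves part 1.

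If $k$ is tight at $(s,y)$, the query $(s,\{k\},y)$ has value $y_k$. Applying CS to it gives (2).

Conversely, assume (2), and let $i$ be slack at $(s,y)$ with $y=a[A,\lambda]$. The agent $k$ from part 1 stays tight at $(s^i,y)$. So no vector of $U(s^i)$ that is at least $a$ exceeds $\lambda$ on all of $A$. This is CS. ∎

*Proof of Theorem 2.* Consider a call Raise$(A)$, and put $y=a[A,\lambda]$. Throughout its loop, $\operatorname{val}(s^R;A,a)=\lambda$. Suppose $j\in T$ is slack at $(s,y)$. When she is tested, she is also slack at $(s^R,y)$. Applying CS at the profile $s^R$ gives $\operatorname{val}(s^{R\cup\{j\}};A,a)=\lambda$, so she stays active.

Thus every agent rejected by a test is tight at the end of that step. The agent selected in a single step is also tight at its end, since she was raised as far as possible. By (F3), all agents are tight at the final vector, which is therefore Pareto efficient.

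Now assume convexity. By Lemma 2, a joint step that does not shrink $T$ leaves a tight agent in $T$. Single steps therefore never change $a$. Let $\lambda_m$ be the value of the joint step in round $m$, and let $a^m$ be the vector after that round. The values $\lambda_m$ are nondecreasing, so
$$a^m\le r[N,\lambda_m].\tag{3}$$

Let $x$ be the output and take $z\in U(s)$ with $z\ne x$. Put $D=\{j:z_j\ne x_j\}$, and choose $j\in D$ with $x_j$ least. We claim that $z_l<x_j$ for some $l\in D$.

If $z_j<x_j$, take $l=j$. Otherwise let $m$ be the round in which $j$ left $T$. Then $z_j>x_j=a_j^m\ge\lambda_m$, and $j$ is tight at $(s,a^m)$. Hence $z\ge a^m$ is impossible, and $z_l<a_l^m$ for some $l$. Since $a_l^m\le x_l$, we have $l\in D$. Since $z_l\ge r_l$, we have $a_l^m>r_l$, so (3) gives $z_l<a_l^m\le\lambda_m\le x_j$.

The two vectors agree outside $D$, and $\min_D z<\min_D x$. So $x$ is strictly better in the leximin order. ∎

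### Relation to monotone utilities

The efficiency theorem of [11, Theorem 5] assumes scalar types, "monotone utilities", and continuity of the serially optimal utilities. The first two assumptions imply CS once continuity is assumed for our queries instead. Convexity is not required.

**Proposition 1.** *Let each $S_i$ be a compact real interval, and assume the following.*

- *Monotone utilities: if $x\in U(s)$, $0<\delta\le x_i-r_i$ and $s_i$ is not the least type, then $x-\delta\mathbf 1_i\in U(s_i-\varepsilon,s_{-i})$ for some $\varepsilon>0$.*
- *For all $A,a,i$, both $\lambda=\operatorname{val}(s;A,a)$ and $\operatorname{val}(s;\{i\},a[A,\lambda])$ are continuous in $s_i$ over the reports with $a\in U(s)$.*

*Then CS holds.*

*Proof.* Fix a query $(s,A,a)$ and an agent $i$. As her type $t\ge s_i$ varies, let $\lambda(t)$ be the value of the query, and put
$$y(t)=a[A,\lambda(t)],\qquad g(t)=\operatorname{val}((t,s_{-i});\{i\},y(t))-y_i(t).$$
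Suppose $g(s_i)>0$. Let $t_0$ be the largest type with $\lambda(t_0)=\lambda(s_i)$. By (F1), $g(t_0)>0$.

If $t_0$ is not the greatest type, choose $t_1>t_0$ with $g>0$ on $[t_0,t_1]$. Let $t_2\in(t_0,t_1]$ be the least type with $\lambda(t_2)=\lambda(t_1)$. Apply the first assumption to $y(t_2)+g(t_2)\mathbf 1_i$ with $\delta=g(t_2)$. It shows that $y(t_2)$ is feasible at types slightly below $t_2$, contradicting the choice of $t_2$. ∎

### Necessity of the condition

A *restriction* of an environment is obtained by the following operations, provided every utility set stays nonempty:

- replace each $S_i$ by a subset that has a greatest element;
- raise the outside options;
- impose finitely many report-independent inequalities $w\cdot x\le b$, with $w\ge0$, on the utility vector;
- add an agent-specific constant to each agent's utility and outside option.

**Theorem 3.** *For a convex environment with greatest types, the following are equivalent.*

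1. *CS holds.*
2. *Mechanism 1 is leximin optimal in every restriction.*
3. *Every restriction admits an SP, IR, max-min optimal and Pareto efficient mechanism.*

*Proof.* (1 ⇒ 2). Restrictions are convex, so by Lemma 2 and Theorem 2 it suffices to verify (2) in them. Added constants do not affect (2), so we ignore them.

An agent $k$ is tight at $(s,y)$ in the restriction exactly when she is tight in the original environment, or some added inequality with $w_k>0$ holds with equality at $y$. The second reason does not depend on the reports. If $i$ is slack in the restriction, she is slack in the original environment. By (2), the first reason then persists when her type increases. This proves (2) for the restriction.

(2 ⇒ 3). This follows from Theorem 1, since leximin optimal vectors are efficient.

(3 ⇒ 1). Suppose (2) fails. Then there are $s$, $y$, agents $i\ne k$ and $\delta>0$ such that $k$ is tight at $(s,y)$, while
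$$y+\delta\mathbf 1_i\in U(s),\qquad y+\delta\mathbf 1_k\in U(s^i).$$
Keep only the profiles $s$ and $s^i$, and raise the outside options to $y$. Impose $x_j\le y_j$ for $j\ne i,k$, and $x_i+x_k\le y_i+y_k+\delta$. Shift utilities so that $y_i$ and $y_k$ become $0$ and every other $y_j$ becomes $\delta$.

All agents other than $i$ and $k$ now receive exactly $\delta$. At $s$, the feasible pairs $(x_i,x_k)$ form $[0,\delta]\times\{0\}$, so efficiency forces $x_i=\delta$. At $s^i$, convexity shows that they form the triangle $x_i,x_k\ge0$, $x_i+x_k\le\delta$. Max-min optimality forces $x_i=\delta/2$ there. So agent $i$ gains by under-reporting. ∎

## 5 Limits of black-box reductions

The first step of Mechanism 1 deactivates every agent with $V(s^i)>V(s)$. We show that a black-box reduction cannot give such an agent more than $e_i(s)$, even in an environment where doing so would be harmless.

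Fix $r$ and real intervals $S_1,\dots,S_n$, which in this section need not have greatest elements. A *max-min reduction* is a possibly randomized procedure with two properties, in every environment with these data:

- Given the reports, it inspects finitely many profiles with probability one. It learns about the environment only in this way. Inspecting $t$ may reveal all of $FEA(t)$ and its utilities.
- Its output is always IR and max-min optimal.

For randomized reductions, incentive properties refer to expected utilities.

**Theorem 4.** *Let the type sets be real intervals. Fix a max-min reduction, an environment and a profile $s$. Let $W$ be the set of agents $j$ whose expected utility exceeds $e_j(s)$.*

*(a) If the reduction is SP in every environment, then each $i\in W$ has a greatest type and $V(s^i)=V(s)$.*

*(b) If it is weakly group strategy-proof in every environment, then moreover $V(s^W)=V(s)$.*

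*(c) If it satisfies solidarity in every environment and $W\neq\emptyset$, then all agents have greatest types and $V(s^N)=V(s)$.*

Part (b) explains why our tests are joint. Part (c) says that under solidarity, the mechanism of [11] cannot be improved at any profile where more resources could raise the max-min value.

The proof hides a small change to the environment between the inspected profiles.

**Lemma 3.** *Let $p$ be a profile of an environment $E$, and put $v=V(p)$. Suppose that agent $i$ has no greatest type, or that $V(t_i,p_{-i})>v$ for some $t_i$. Then there are nonempty sets $J_1\supseteq J_2\supseteq\cdots$ of types above $p_i$, with empty intersection, and environments $E_m$ such that:*

1. *$E_m$ agrees with $E$ at every profile $t$ with $t_i\notin J_m$;*
2. *for $t_i\in J_m$, every max-min optimal vector of $E_m$ at $(t_i,p_{-i})$ is at most $r[N,v+1/m]$.*

*Proof.* Let $I=\{t_i\ge p_i:V(t_i,p_{-i})=v\}$, which is an interval, and let $\tau=\sup I$.

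First suppose that some type lies above $I$. If $\tau\in I$, take $\alpha_m=\tau$ and types $\beta_m$ strictly decreasing to $\tau$. If $\tau\notin I$, take $\beta_m=\tau$ and $\alpha_m\in I$ strictly increasing to $\tau$. Put
$$J_m=(\alpha_m,\beta_m),\qquad \varepsilon_m=\min\{1/m,\ V(\beta_m,p_{-i})-v\}>0.$$

If no type lies above $I$, then $S_i$ has no greatest element. Take $\alpha_m\in I$ increasing to $\sup S_i$. Let $J_m$ consist of all types above $\alpha_m$, and put $\varepsilon_m=1/m$.

Let $B_m=\{x:r\le x\le r[N,v+\varepsilon_m]\}$. For profiles with $t_i\in J_m$, replace $U(t)$ by
$$U_m(t)=\begin{cases}U(\alpha_m,t_{-i})\cup B_m&\text{if }t_{-i}\ge p_{-i},\\ U(\alpha_m,t_{-i})&\text{otherwise.}\end{cases}$$
The vectors of $B_m$ are realized by outcomes of $FEA(\beta_m,p_{-i})$ in the first case, and by new outcomes in the second.

The new sets are compact, allow free disposal, and are monotone among the changed profiles. Each contains $U(\alpha_m,t_{-i})$. In the first case each is contained in $U(\beta_m,t_{-i})$, and in the second no type lies above $J_m$. Hence $E_m$ is resource monotone.

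Every vector of $U(\alpha_m,p_{-i})$ has least coordinate at most $v$. So at $(t_i,p_{-i})$ with $t_i\in J_m$, the only max-min optimal vector is $r[N,v+\varepsilon_m]$. ∎

*Proof of Theorem 4.* Let $C$ consist of one member of $W$ in (a). Let $C=W$ in (b) and $C=N$ in (c). Suppose the conclusion fails.

Starting from $s$, move the members of $C$ to their greatest types one at a time. Stop just before the first agent $i$ who has no greatest type or whose move would increase $V$. The current profile $p$ has $V(p)=V(s)$. Apply Lemma 3 to $p$ and $i$, and choose $t^m=(t_i^m,p_{-i})$ with $t^m_i\in J_m$. Then $t^m\ge s$, and the two profiles differ on a nonempty subset of $C$. At $t^m$ in $E_m$, each agent $j$ receives at most $e_j(s)+1/m$.

Run the reduction on reports $s$ in $E$ and in $E_m$, with the same random choices. The run in $E$ almost surely inspects finitely many profiles, and the nested sets $J_m$ have empty intersection. So almost surely the two runs coincide for all large $m$.

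Utilities are bounded below by $r$. By Fatou's lemma, for large $m$ every $j\in W$ has expected utility greater than $e_j(s)+1/m$ at $s$ in $E_m$. Thus, in $E_m$, all members of $W$ gain when the true profile $t^m$ is reported as $s$. This contradicts the assumed property in each of the three cases. ∎

**Corollary 1.** *Let the type sets be real intervals with greatest elements, and consider max-min reductions that are SP in every environment. Some such reduction gives agent $i$ more than $e_i(s)$ if and only if she is slack at $(s,e(s))$ and $V(s^i)=V(s)$. One randomized such reduction, using three calls, gives every agent in expectation at least $1/n$ of the excess over $e_i(s)$ that any other gives her.*

*Proof.* Max-min optimality bounds her utility by $h_i(s)=\operatorname{val}(s;\{i\},e(s))$. Together with Theorem 4(a), this proves necessity.

For the rest, draw $i$ uniformly. Give her $h_i(s)$ if $V(s^i)=V(s)$, and $e_i(s)$ otherwise. Give every other agent $j$ the utility $e_j(s)$. This achieves the stated fraction.

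The rule is SP for every draw. If $i$ passes the test at a lower report, then $V$ is constant from that report up to her greatest type. She then passes at her true type, with the same vector $e$ and a weakly larger $h_i$. In all other cases, an under-reporting agent $j$ receives her coordinate of $e$ at a lower profile, which is at most $e_j(s)$. ∎

## 6 Application: network route allocation

### 6.1 Setting

In the model of [11], user $i$ downloads a file of size $c_i>0$ from server $d_i$. The link between user $i$ and server $j$ has public capacity $b_{i,j}$. Users may relay flow along a public directed graph. The total flow entering user $i$, whether downloaded or relayed, is bounded by her private capacity $v_i$.

A user who receives rate $x_i$ has delay $c_i/x_i$. We use the utility $x_i/c_i$. It is a common increasing transformation of the negative delay, so the objectives and the incentives in deterministic mechanisms are unchanged.

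IR requires $x_i\ge b_{i,d_i}$, which is feasible exactly when $v_i\ge b_{i,d_i}$ for all $i$. Capacity beyond $B=\sum_{i,j}b_{i,j}$ is never needed. We may therefore take $S_i=[b_{i,d_i},B]$.

### 6.2 Max-min and Pareto efficiency together

We verify CS for a larger class. In a *packing environment*, each agent has finitely many activities, and an outcome assigns a level $z_\pi\ge0$ to each activity $\pi$. An agent's utility is a positive multiple of the total level of her activities. Each of finitely many resources $\rho$ imposes a constraint
$$\sum_\pi w_{\rho\pi}z_\pi\le B_\rho+\sum_i s_{i\rho},\qquad w_{\rho\pi}\ge0.$$
Every activity uses some resource, each $S_i$ is a compact box, and $r\ge0$ is attainable at the lowest types. These environments are convex. Agent $i$ *controls* $\rho$ if $s_{i\rho}$ is not constant on $S_i$.

**Lemma 4.** *A packing environment satisfies CS if every activity of each agent uses a positive amount of every resource she controls.*

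*Proof.* We verify (2). Let $i$ be slack at $(s,y)$, and let $k$ be slack at $(s^i,y)$. We must show that $k$ is slack at $(s,y)$.

Take an outcome feasible at $s$ with utilities $y+\delta\mathbf 1_i$, where $\delta>0$. Scale the activities of $i$ by $y_i/(y_i+\delta)$. The resulting outcome $z^0$ has utilities $y$ and leaves spare capacity on every resource that $i$ controls.

Let $z^1$ be feasible at $s^i$ with utilities $y+\delta'\mathbf 1_k$, where $\delta'>0$. At $s$, it can violate only constraints of resources that $i$ controls. So $(1-\theta)z^0+\theta z^1$ is feasible at $s$ for small $\theta>0$. Its utility vector is $y+\theta\delta'\mathbf 1_k$. ∎

The lemma covers the pooled version of dominant resource allocation [7] described in [11], provided supplies are bounded and agents privately supply only kinds of resources that their own tasks need. It also covers routing.

**Theorem 5.** *In network route allocation, choose an IR flow that lexicographically minimizes the delays, sorted from largest to smallest. This mechanism is weakly group strategy-proof and Pareto efficient, and it minimizes the maximum delay among IR flows. For rational data it runs in polynomial time.*

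*Proof.* Let the activities of user $i$ be the simple paths that start at server $d_i$, pass through users, and end at $i$. By flow decomposition, this is a packing environment. User $i$ controls only her own vertex capacity, and all her paths use it. By Lemma 4 and Theorems 1 and 2, Mechanism 1 returns the stated delays and has the stated properties.

In arc-flow form, each query is a linear program of polynomial size. Values computed earlier appear only in right-hand sides. By Cramer's rule, each of the at most $2n$ steps multiplies their common denominator by an integer of polynomial bit length. The values are also bounded by $B/\min_i c_i$. All numbers therefore have polynomial length. ∎

### 6.3 An example

There are four users, each with a file of size one. Users 1 and 2 download from server 1 and have direct links of capacity $1$. Users 3 and 4 download from server 2 and have direct links of capacity $3$. User 4 also has a link of capacity $K$ to server 1. Flow can be relayed along $4\to1$, $4\to3$ and $3\to2$. IR fixes the rates of users 3 and 4 at $3$.

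Suppose $v_3=3$ and all other capacities are maximal. Then user 3 cannot relay, and the max-min rate is $1$. The max-min mechanism of [11] gives rates $(1,1,3,3)$, while ours gives $(K+1,1,3,3)$. The ratio of total throughputs is unbounded in $K$.

Now let $K=2$ and let all capacities be maximal. The only max-min optimal vector is $(2,2,3,3)$. Serial optimization, in any order, leaves user 1 or user 2 with rate $1$.

If user 3 reports $v_3=3$ instead, efficiency forces $(3,1,3,3)$. So under every IR, max-min optimal and efficient mechanism, she can help user 1 at no cost to herself. Weak group strategy-proofness in Theorem 5 therefore cannot be strengthened to solidarity, or to immunity against coalitions with indifferent members.

## 7 Conclusion and further work

With greatest types and a constrained max-min algorithm, one reduction is max-min optimal and weakly group strategy-proof in every environment, and it is Pareto efficient under complementary slackness. This answers the welfare question of [11], with full efficiency in their routing model. For types in real intervals, Theorem 4 and Corollary 1 identify the agents whom a black-box reduction can help when the condition fails.

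Our tests compare exact optimal values, so it remains open what can be achieved with approximation algorithms. We also do not know the least number of calls needed for the guarantees of Theorems 1 and 2.

## References

[1] D. Bertsekas and R. Gallager. *Data Networks*, second edition. Prentice Hall, 1992.

[2] J. Cembrano, M. Klimm, M. Knaack, and A. Merino. Strategyproof mechanisms without money for 2-exchange systems. arXiv:2612.01278, 2026.

[3] S. S. Chandramouli and J. Sethuraman. Groupstrategyproofness of the egalitarian mechanism for constrained rationing problems. arXiv:1107.4566, 2011.

[4] Y. Cheng, X. Deng, Q. Qi, and X. Yan. Truthfulness of a proportional sharing mechanism in resource exchange. In *IJCAI*, 2016.

[5] E. H. Clarke. Multipart pricing of public goods. *Public Choice*, 11, 1971.

[6] S. Dughmi and A. Ghosh. Truthful assignment without money. In *ACM EC*, 2010.

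[7] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica. Dominant resource fairness: Fair allocation of multiple resource types. In *NSDI*, 2011.

[8] S. Huang, W. Mei, X. Yang, and Z. Cao. Mechanism design in max-flows. arXiv:2502.08248, 2025.

[9] E. Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 45, 1977.

[10] D. Kurokawa, A. D. Procaccia, and N. Shah. Leximin allocations in the real world. In *ACM EC*, 2015.

[11] Q. Liu, Y. Liu, and P. Tang. Mechanism design for resource allocation with applications to centralized multi-commodity routing. arXiv:1503.06536, 2015.

[12] A. Mehta, T. Roughgarden, and M. Sundararajan. Beyond Moulin mechanisms. *Games and Economic Behavior*, 67, 2009.

[13] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy*, 128, 2020.

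[14] H. Moulin. One-dimensional mechanism design. *Theoretical Economics*, 12:587–619, 2017.

[15] N. Nisan and A. Ronen. Algorithmic mechanism design. In *STOC*, 1999.

[16] A. Postlewaite. Manipulation via endowments. *Review of Economic Studies*, 46, 1979.

[17] B. Radunović and J.-Y. Le Boudec. A unified framework for max-min and min-max fairness with applications. *IEEE/ACM Transactions on Networking*, 15, 2007.
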